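# The Second Welfare Theorem in Nonconvex Economies with More Consumers than Goods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nonconvex second welfare theorem needs no desirability, free disposal or other qualification assumption when the consumers outnumber the $\ell$ goods. Let the consumption sets be closed, the production sets closed or convex, and the preferences irreflexive and locally nonsatiated at a Pareto optimum. Then some nonzero price satisfies the marginal rule in Clarke's sense for every agent, and in Mordukhovich's sense for every agent except at most one consumer. With $\ell$ consumers this can fail. The exception disappears if more than $\ell(2\ell+1)$ consumers have semialgebraic preferred sets, or if there are more than $\ell^2$ consumers and the optimum is strong.

## 1. INTRODUCTION

This paper shows that a large enough number of consumers can replace the qualification assumption of the second welfare theorem. In the convex theory of Arrow [2] and Debreu [7], nonsatiation suffices to support a Pareto optimum by a nonzero price. Guesnerie [9] extended the theorem to nonconvex economies, with first order conditions in place of optimization. Cornet [6] expressed these conditions with Clarke's normal cone. He assumed that some agent has a uniform direction of desirability or of disposal, and he showed by an example that nonsatiation alone is not enough.

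Later work reduced the normal cone and weakened this assumption. Khan [14] and Mordukhovich [15] used the limiting normal cone. Cornet's assumption was relaxed to the asymptotically included condition of Jofré and Rivera [12] and the net demand qualification of Mordukhovich [15], [16, Ch. 8]. For further developments, notably with infinitely many goods, see [3], [4], [8], [10], [11], [13]. To our knowledge, all these results require a qualification of some kind, and none exploits the number of consumers.

We prove that, for Clarke's cone and closed or convex production sets, a counterexample like Cornet's has at most as many consumers as goods, and that this bound is attained. Above the bound, the price can be taken in the limiting normal cones of all the firms and of all the consumers but one. Above a quadratic bound, we obtain the limiting cone for the last consumer too, provided that enough preferred sets are semialgebraic or that the optimum is strong.

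Section 2 describes the model, in which preferences need not be complete or transitive. Section 3 states the main result (Theorem 3.1), its sharpness (Proposition 3.2) and the two results with limiting cones only (Theorems 3.3 and 3.5). The proofs are in Section 4. They combine a penalization argument with dimension counts and with the theorems of Carathéodory, Helly and Rado. The commodity space is Euclidean throughout.

## 2. THE MODEL

We use the model of [6]. There are $\ell$ goods, $m$ consumers and $n$ firms. Consumer $i$ has a consumption set $X_i\subset\mathbb R^\ell$ and, at $x\in\prod_kX_k$, a set $P_i(x)\subset X_i$ of strictly preferred bundles. Firm $j$ has a production set $Y_j\subset\mathbb R^\ell$, and $\omega\in\mathbb R^\ell$ is the total endowment. An allocation $((x_i),(y_j))\in\prod_iX_i\times\prod_jY_j$ is *feasible* if $\sum_ix_i-\sum_jy_j=\omega$.

We fix a feasible allocation $((x_i^*),(y_j^*))$ and write $P_i^*=P_i(x_1^*,\dots,x_m^*)$. Our basic assumption is:

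**(NS)** for all $i$, $X_i$ is closed and $x_i^*\in(\operatorname{cl}P_i^*)\setminus P_i^*$.

**DEFINITION 2.1** The allocation $((x_i^*),(y_j^*))$ is:

- a *weak Pareto optimum* if no feasible allocation has $x_i\in P_i^*$ for all $i$;
- a *Pareto optimum* if no feasible allocation has $x_i\in\operatorname{cl}P_i^*$ for all $i$ and $x_i\in P_i^*$ for some $i$;
- a *strong Pareto optimum* if every feasible allocation with $x_i\in\operatorname{cl}P_i^*$ for all $i$ has $x_i=x_i^*$ for all $i$.

For strong optima, see [13] and [16, Ch. 8]. We do not require the production plans to be unique. Under (NS), a strong Pareto optimum is a Pareto optimum.

All norms are Euclidean, and $B(x,\varepsilon)$ is the open ball. For $C\subset\mathbb R^\ell$ and $x\in\operatorname{cl}C$, we use the following cones (see [5] and [19, Ch. 6]).

- The *contingent cone* $K_C(x)$ consists of the limits of sequences $(c_r-x)/t_r$ with $c_r\in\operatorname{cl}C$ and $t_r\downarrow0$.
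- The *Fréchet normal cone* $\hat N_C(x)$ consists of the vectors $q$ such that $q\cdot(c-x)\le o(\|c-x\|)$ for $c\in\operatorname{cl}C$. It is the polar of $K_C(x)$.
- The *limiting* (Mordukhovich) *normal cone* $N^L_C(x)$ consists of the limits of sequences $q_r\in\hat N_C(c_r)$ with $c_r\in\operatorname{cl}C$ and $c_r\to x$.
- *Clarke's normal cone* $N_C(x)$ is the closed convex hull of $N^L_C(x)$. Its polar is *Clarke's tangent cone* $T_C(x)$.

If a function $f$, differentiable at $x$, has a local minimum over $\operatorname{cl}C$ at $x$, then $-\nabla f(x)\in\hat N_C(x)$.

**DEFINITION 2.2** The allocation is a *price quasi-equilibrium* if $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ and there is $p^*\neq0$ such that
$$-p^*\in N_{P_i^*}(x_i^*)\ \text{ for all } i,\qquad p^*\in N_{Y_j}(y_j^*)\ \text{ for all } j.$$
It is a *limiting price quasi-equilibrium* if the same holds with $N^L$ in place of $N$.

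Finally, we let
$$d=\dim\operatorname{span}\bigcup_jT_{Y_j}(y_j^*).$$
Thus $0\le d\le\ell$, and $d=\ell$ if some firm has free disposal.

## 3. STATEMENT OF THE RESULTS

Given a set $I$ of consumers, we consider two alternative optimality assumptions.

**(O.1)** The allocation is a Pareto optimum, and each $Y_j$ is closed or convex.

**(O.2)** The allocation is a weak Pareto optimum, and $\operatorname{int}P_i^*$ is dense in $P_i^*$ for each $i\in I$.

Under (O.2) the production sets are arbitrary.

**THEOREM 3.1** *Let $I$ be a set of consumers with $\#I>\ell-d$. Assume (NS), and either (O.1) or (O.2). Then the allocation is a price quasi-equilibrium. More precisely, there are $p^*\ne0$ and $i_0\in I$ such that*

(a) $p^*\in N^L_{Y_j}(y_j^*)$ *for all $j$;*

(b) $-p^*\in N^L_{P_i^*}(x_i^*)$ *for all $i\neq i_0$;*

(c) $-p^*\in\operatorname{conv}N^L_{P_{i_0}^*}(x_{i_0}^*)$.

*In particular, if $m>\ell$, then (NS) and (O.1) suffice.*

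The counterexample in [6, Remark 3.1] has $\ell=2$ and $m=d=1$, so it misses the bound by one consumer. The bound is in fact exact for all values of the parameters.

**PROPOSITION 3.2** *Let $m\ge1$, $d\ge0$ and $m+d\le\ell$. There is an economy with $m$ consumers and one firm such that:*

(i) *each consumer has a continuous, semialgebraic, everywhere locally nonsatiated utility function on $\mathbb R^\ell$;*

(ii) *the production set is a linear subspace of dimension $d$;*

(iii) *some strong Pareto optimum is not a price quasi-equilibrium.*

If the consumers in $I$ have convex limiting normal cones, Theorem 3.1 gives a limiting price quasi-equilibrium. The next two theorems reach this conclusion without convexity. The first uses the following condition on a set $C$ at a point $c^*\in\operatorname{cl}C$.

**(R)** For every $v\in K_C(c^*)$, there is a $C^1$ arc $\gamma:[0,\varepsilon]\to\operatorname{cl}C$, $\varepsilon>0$, with $\gamma(0)=c^*$ and $\gamma'(0)=v$.

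**THEOREM 3.3** *Let $I$ be a set of more than $\ell(2\ell+1)$ consumers such that $P_i^*$ satisfies (R) at $x_i^*$ for each $i\in I$. Assume (NS), and either (O.1) or (O.2). Then the allocation is a limiting price quasi-equilibrium.*

Condition (R) provides no direction of desirability, and it allows cusps and inward kinks.

**PROPOSITION 3.4** *Condition (R) holds at every point of $\operatorname{cl}C$ if $C$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field.*

For strong optima, no regularity of the preferred sets is needed.

**THEOREM 3.5** *Assume (NS), that each $Y_j$ is closed or convex, and that $m>\ell^2$. If the allocation is a strong Pareto optimum, then it is a limiting price quasi-equilibrium.*

We now compare these results with earlier ones. When $m+d>\ell$, Theorem 3.1 removes the desirability assumption (W.D.) from Cornet's theorem on Pareto optima [6, Thm. 3.4] and sharpens its conclusion. Under (O.2), it replaces the uniform direction required in [6, Thm. 3.1] by a condition that holds for all open preferred sets.

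For the finite dimensional economies they cover, Theorems 3.3 and 3.5 give the conclusion of [14], [15] without a qualification. For strong optima, [16, Ch. 8] already dispenses with the net demand qualification, but assumes free disposal or monotonicity instead. When $m+d\le\ell$, our results do not apply, and Proposition 3.2 shows that some further assumption is needed. Anderson [1] also proves second welfare theorems with nonconvex preferences, but his subject is approximate decentralization in exchange economies, rather than exact first order conditions.

**REMARK 3.1** Cornet's most general condition [6, Lemma 4.1], the asymptotically included condition and the net demand qualification each imply that, at an optimum and for some $\varepsilon>0$,
$$\omega\notin\operatorname{int}\Big[\sum_i\operatorname{cl}P_i^*\cap B(x_i^*,\varepsilon)-\sum_j\operatorname{cl}Y_j\cap B(y_j^*,\varepsilon)\Big].\tag{1}$$
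The assumptions of Theorem 3.1 do not imply (1), however large $m$ is.

To see this, let $\Gamma_i$ be the set of sums $\sum_{r\ge1}a_r3^{-r}$ with $a_r\in\{-1,0,1\}$ and $a_r=0$ unless $r\equiv i\pmod m$. Let $X_i=\mathbb R^{\ell-1}\times\Gamma_i$, with utility the absolute value of the last coordinate. Take one firm with $Y_1=\{0\}$, and let $\omega=0$ and $x_i^*=0$. Then (NS) holds and $\operatorname{cl}P_i^*=X_i$.

The only expansion of $0$ with digits in $\{-1,0,1\}$ is the trivial one, so the allocation is a Pareto optimum. But every number of absolute value at most $3^{-s}/2$ has such an expansion using only positions $r>s$. Hence (1) fails for every $\varepsilon$. The supporting prices are the nonzero multiples of $(0,\dots,0,1)$.

## 4. PROOFS

Under (O.1), and in Theorem 3.5, we may assume that every $Y_j$ is closed. Indeed, let $Y_j$ be convex and let $(a_r)$ be dense in it. Choose $t_r\in(0,1]$ with $t_r(a_r-y_j^*)\to0$. The convex hull of $y_j^*$ and the points $y_j^*+t_r(a_r-y_j^*)$ is a compact subset of $Y_j$ with the same normal cone at $y_j^*$. Replacing $Y_j$ by this subset preserves the assumptions and leaves the conclusions unchanged.

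We index the agents by $A=\{1,\dots,m+n\}$ and let
$$C_i=\operatorname{cl}P_i^*-x_i^*,\qquad C_{m+j}=y_j^*-\operatorname{cl}Y_j,\qquad N_k=N^L_{C_k}(0),\qquad M_E=\bigcap_{k\in E}N_k\quad(E\subset A),$$
with $M_\emptyset=\mathbb R^\ell$. The limiting condition on agent $k$ in Definition 2.2 reads $-p^*\in N_k$. So the allocation is a limiting price quasi-equilibrium if and only if $M_A\ne\{0\}$. We denote the unit sphere of $\mathbb R^\ell$ by $S$.

Call consumer $i$ *blocked* if $C_i$ has a dense subset $Q_i$ such that
$$0\notin Q_i+\sum_{k\ne i}C_k.\tag{2}$$
Under (O.1), every consumer is blocked, with $Q_i=P_i^*-x_i^*$. Under (O.2), every $i\in I$ is blocked, with $Q_i=\operatorname{int}P_i^*-x_i^*$. For if (2) failed, we could move the other agents slightly, into the sets $P_k^*$ and $Y_j$, and let $i$ absorb the difference. This would contradict weak optimality.

Theorem 3.1 will follow from Lemma 4.4. The first two lemmas are forms of the standard penalization proof of metric regularity (see [19, Ch. 9]). We include them because we need a constant that is unaffected by dilations of the sets.

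**LEMMA 4.1** *Let $D_1,\dots,D_s\subset\mathbb R^\ell$ be closed. Let $z\in\prod_kD_k$, $w\in\mathbb R^\ell$, $\kappa>0$ and $\rho=\|w-\sum_kz_k\|$. There is $z'\in\prod_kD_k$ with $\|z'-z\|\le\kappa\rho$ such that either $\sum_kz_k'=w$, or some $q\in S$ satisfies $\operatorname{dist}(q,\hat N_{D_k}(z_k'))\le2/\kappa$ for all $k$.*

PROOF. We may assume $\rho>0$. Let $z'$ minimize
$$f(x)=\Big\|w-\sum_kx_k\Big\|+\frac{\|x-z\|^2}{\kappa^2\rho}$$
over $\prod_kD_k$. From $f(z')\le f(z)=\rho$ we get $\|z'-z\|\le\kappa\rho$. If $w-\sum_kz_k'\neq0$, let $q$ be the unit vector in its direction. Minimality in the $k$-th variable gives $q-2(z_k'-z_k)/(\kappa^2\rho)\in\hat N_{D_k}(z_k')$, and the subtracted term has norm at most $2/\kappa$. ∎

For $\lambda\in(0,\infty)^A$, write $\lambda z=(\lambda_kz_k)_{k\in A}$ and $\sigma_\lambda(z)=\sum_k\lambda_kz_k$.

**LEMMA 4.2** *Suppose $M_A=\{0\}$. There is $\kappa>0$ with the following property. For every $\lambda\in(0,\infty)^A$, and all $z\in\prod_kC_k$ and $w\in\mathbb R^\ell$ close enough to $0$ (depending on $\lambda$), there is $z'\in\prod_kC_k$ such that*
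$$\sigma_\lambda(z')=w,\qquad\|\lambda(z'-z)\|\le\kappa\|w-\sigma_\lambda(z)\|.$$

PROOF. For $\kappa$ large, there are no $q\in S$ and $x\in\prod_kC_k$ with $\|x\|\le1/\kappa$ and $\operatorname{dist}(q,\hat N_{C_k}(x_k))\le2/\kappa$ for all $k$. Otherwise, a limit of such vectors $q$ would belong to $M_A$. Fix such a $\kappa$.

Apply Lemma 4.1 to the sets $\lambda_kC_k$ and the point $\lambda z$, and write the resulting point as $\lambda z'$. If $z$ and $w$ are small, then $\|z'\|\le1/\kappa$. Since $\hat N_{\lambda_kC_k}(\lambda_kz_k')=\hat N_{C_k}(z_k')$, the second alternative of Lemma 4.1 is excluded. ∎

The next lemma adapts Rockafellar's theorem on epi-Lipschitzian sets [18] to a sum of sets.

**LEMMA 4.3** *Let $E\subset A$ be nonempty, with $0\notin\operatorname{conv}(M_E\cap S)$. There are $e\in\mathbb R^\ell$ and $\varepsilon>0$ such that*
$$\sum_{k\in E}z_k+te'\in\sum_{k\in E}C_k$$
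*whenever $z\in\prod_{k\in E}C_k$, $\|z\|<\varepsilon$, $0<t<\varepsilon$ and $\|e'-e\|<\varepsilon$.*

PROOF. By strict separation, there is $e$ with $q\cdot e\le-2\|q\|$ for all $q\in M_E$. Consider the closed set
$$\Omega=\Big\{\Big(\sum_{k\in E}x_k,\ \tau\Big):\ x\in\prod_{k\in E}C_k,\ \tau\ge\|x\|^2\Big\}\subset\mathbb R^{\ell+1}.$$
Let $(q,-\mu)$ be a Fréchet normal to $\Omega$ at $(\sum_kx_k,\tau)$, where $\tau\ge\|x\|^2$. Increasing $\tau$ shows that $\mu\ge0$. Replacing $x_k$ by $x_k'\in C_k$ and $\tau$ by $\tau+\|x_k'\|^2-\|x_k\|^2$ shows that $q-2\mu x_k\in\hat N_{C_k}(x_k)$. As $\tau\to0$ forces $x\to0$, we obtain
$$N^L_\Omega(0)\subset M_E\times(-\infty,0].$$
Hence $\zeta\cdot(e,2)\le-2\|\zeta\|$ for $\zeta\in N^L_\Omega(0)$. By compactness, there is $\delta>0$ such that $\zeta\cdot(e,2)\le-\|\zeta\|$ for every Fréchet normal $\zeta$ at a point of $\Omega\cap B(0,\delta)$.

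Let $z$ and $e'$ be as in the statement, and put $a=(\sum_kz_k,\|z\|^2)\in\Omega$ and $b=(e',2)$. If $\varepsilon\le1$ is small enough, independently of $z$ and $e'$, then $\|a+tb\|<\delta/2$ for $0\le t\le\varepsilon$. A nearest point $\pi$ of $\Omega$ to $a+tb$ then lies in $B(0,\delta)$. The vector $\zeta=a+tb-\pi$ is a Fréchet normal at $\pi$, so $\zeta\cdot b\le0$. With $h(t)=\operatorname{dist}(a+tb,\Omega)$, this gives
$$h(t+s)^2\le\|\zeta+sb\|^2\le h(t)^2+s^2\|b\|^2\qquad(s\ge0).$$
Divide $[0,t]$ into $r$ equal steps. Since $h(0)=0$, we get $h(t)^2\le t^2\|b\|^2/r$ for every $r$. Thus $a+tb\in\Omega$. ∎

**LEMMA 4.4** *If $M_A=\{0\}$ and consumer $i$ is blocked, then $0\in\operatorname{conv}(M_{A\setminus\{i\}}\cap S)$.*

PROOF. This is clear if $A=\{i\}$. Otherwise, suppose it is false, and take $e$ and $\varepsilon$ from Lemma 4.3 for $E=A\setminus\{i\}$. By Lemma 4.2, for small $t\in(0,\varepsilon)$ there is $z\in\prod_{k\in A}C_k$ with $\sum_kz_k=-te$ and $\|z\|<\varepsilon$. Choose $a\in Q_i$ with $\|a-z_i\|<\varepsilon t$, and let $e'=e+(z_i-a)/t$. Then
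$$-a=\sum_{k\ne i}z_k+te'\in\sum_{k\ne i}C_k,$$
which contradicts (2). ∎

**PROOF OF THEOREM 3.1** If $M_A\ne\{0\}$, any nonzero $p^*\in-M_A$ will do. Suppose $M_A=\{0\}$. For each $k$, consider the linear subspace
$$L_k=(\operatorname{conv}N_k)\cap(-\operatorname{conv}N_k).$$
Let $i\in I$. By Lemma 4.4, $0$ is a combination with positive coefficients of unit vectors of $M_{A\setminus\{i\}}$. Let $w_i$ be one of these vectors. Then $-w_i$ is a positive combination of the others, so
$$w_i\in N_k\cap L_k\qquad\text{for all }k\ne i.\tag{3}$$
In particular, $\pm w_i\in N_{Y_j}(y_j^*)$ for every $j$, so $w_i$ is orthogonal to every $T_{Y_j}(y_j^*)$.

The vectors $w_i$, $i\in I$, therefore lie in a space of dimension $\ell-d<\#I$. Hence one of them, $w_{i_0}$, is a linear combination of the others. By (3) the others belong to $L_{i_0}$, and so $w_{i_0}\in L_{i_0}$. Together with (3) for $i=i_0$, this shows that $p^*=-w_{i_0}$ satisfies (a), (b) and (c). ∎

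For Theorem 3.3 we need a net trade that the consumers can still make after any small group of them has been withdrawn. The construction is a conic variant of the classical centerpoint argument. It uses Rado's theorem [17]: finitely many subsets of a finite dimensional vector space have linearly independent representatives if, for every $s$, the union of any $s$ of them spans a space of dimension at least $s$.

**LEMMA 4.5** *Let $(K_k)_{k\in I}$ be a finite family of cones in $\mathbb R^\ell$ containing $0$, with $\#I>\ell(2\ell+1)$. There are a subspace $V$, a set $F\subset I$, an index $i\in F$ and a vector $e\in V$ such that:*

(i) *$K_k\subset V$ for all $k\in F$;*

(ii) *for every $J\subset F$ with $\#J\le\dim V$, there are $G\subset F\setminus(J\cup\{i\})$ and vectors $v_k\in K_k$, $k\in G$, which form a basis of $V$ and have sum $e$.*

PROOF. Let $R=2\ell+1$. For $F\subset I$, let $\operatorname{rk}F$ be the dimension of the span of $\bigcup_{k\in F}K_k$. Since $\#I>R\operatorname{rk}I$, there is a set $F$, minimal for inclusion, with $\#F>R\operatorname{rk}F$. Let $V$ be the corresponding span, let $\nu=\dim V$, and fix $i\in F$. If $\nu=0$, take $e=0$ and $G=\emptyset$. Assume now $\nu\ge1$.

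By minimality, $\#F'\le R\operatorname{rk}F'$ for all $F'\subset F\setminus\{i\}$. In particular, $\#(F\setminus\{i\})=R\nu$. Apply Rado's theorem in $V^R$, the $k$-th set being the union of the copies of $K_k$ in the $R$ factors. The $R\nu$ independent representatives must include exactly $\nu$ from each factor. So there are vectors $b_k\in K_k$, $k\in F\setminus\{i\}$, which can be partitioned into $R$ bases of $V$.

Let $\Phi$ be the compact set of unit vectors $\varphi\in V$ such that $\varphi\cdot b_k>0$ for at most $\nu$ indices $k$. We claim that $0\notin\operatorname{conv}\Phi$. Otherwise, write $0$ as a convex combination of $\varphi_0,\dots,\varphi_s\in\Phi$ with $s$ minimal. Then $s\ge1$, the coefficients are positive, and the vectors are affinely independent, so they span a space $W$ of dimension $s$. Each of the $R$ bases has at least $s$ vectors that are not orthogonal to $W$. Each such vector has a positive product with one of $\varphi_0,\dots,\varphi_s$. Thus
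$$Rs\le(s+1)\nu\le2s\ell,$$
which is false.

The set $\{e\in V:\varphi\cdot e<0\text{ for all }\varphi\in\Phi\}$ is therefore nonempty and open in $V$. Choose $e$ in it, outside the finitely many proper subspaces of $V$ spanned by subfamilies of $(b_k)$.

Let $\#J\le\nu$. Then $e$ lies in the convex cone generated by the $b_k$ with $k\notin J$. If not, separation would give a unit vector $\varphi\in V$ with $\varphi\cdot e>0$ and $\varphi\cdot b_k\le0$ for $k\notin J$, and this $\varphi$ would belong to $\Phi$. By Carathéodory's theorem, $e$ is a positive combination of linearly independent vectors $b_k$ with $k\notin J$. They span $V$ by the choice of $e$. Rescaling them gives (ii). ∎

**PROOF OF THEOREM 3.3** Suppose $M_A=\{0\}$. Apply Lemma 4.5 to the cones $K_k=K_{C_k}(0)$, $k\in I$. By Lemma 4.2, there are $t_r\downarrow0$ and $z^r\in\prod_{k\in A}C_k$ with $\sum_kz_k^r=-t_re$ and $\|z^r\|=O(t_r)$. Passing to a subsequence, $z^r/t_r\to\xi$. Then $\sum_{k\in A}\xi_k=-e$, and $\xi_k\in K_k\subset V$ for $k\in F$.

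As in the Shapley–Folkman lemma [20], we concentrate the trades of $F$ on a few consumers. By Carathéodory's theorem,
$$\sum_{k\in F}\xi_k=\sum_{k\in J}v_k,$$
where $J\subset F$, $\#J\le\dim V$, and each $v_k\in K_k$ is a positive multiple of $\xi_k$. Take $G$ and $(v_k)_{k\in G}$ from Lemma 4.5(ii), and let $v_k=0$ for the remaining $k\in F$. Then
$$\sum_{k\in F}v_k+\sum_{k\notin F}\xi_k=0.\tag{4}$$

For $k\in F$, condition (R) gives a $C^1$ arc $\gamma_k:[0,\varepsilon]\to C_k$ with $\gamma_k(0)=0$ and $\gamma_k'(0)=v_k$. Reducing $\varepsilon$, we may assume that $\gamma_k$ vanishes only at $0$ when $k\in G$. For large $r$, define $a^r$ by
$$a_k^r=z_k^r\quad(k\notin F),\qquad a_k^r=\gamma_k(t_r)\quad(k\in F\setminus\{i\}),$$
and choose $a_i^r\in Q_i$ within distance $t_r^2$ of $\gamma_i(t_r)$. Let $\rho_r=\|\sum_{k\in A}a_k^r\|$. Then $\rho_r=o(t_r)$ by (4), and $\rho_r>0$ by (2).

Apply Lemma 4.1 to the agents $k\neq i$, with the point $(a_k^r)_{k\ne i}$, the target $w=-a_i^r$, the constant $\kappa_r=(t_r/\rho_r)^{1/2}$, and the sets
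$$D_k=\gamma_k([0,\varepsilon])\quad(k\in G),\qquad D_k=C_k\quad(k\notin G).$$
The first alternative of the lemma is excluded by (2). We obtain $q_r\in S$ and $c_k^r\in D_k$ such that, for all $k\ne i$,
$$c_k^r=a_k^r+o(t_r),\qquad\operatorname{dist}(q_r,\hat N_{D_k}(c_k^r))\to0.$$
We may assume $q_r\to q\in S$. Since $c_k^r\to0$, we have $q\in N_k$ for all $k\notin F$.

Let $k\in G$. The point $c_k^r=t_rv_k+o(t_r)$ tends to $0$ and is nonzero for large $r$. So it equals $\gamma_k(s_r)$ with $0<s_r<\varepsilon$ and $s_r\to0$. Every Fréchet normal to $D_k$ at this point is orthogonal to $\gamma_k'(s_r)$, and $\gamma_k'(s_r)\to v_k$. Hence $q\cdot v_k=0$.

Since $(v_k)_{k\in G}$ spans $V$, the vector $q$ is orthogonal to $V$. For every $k\in F$, including $i$, it therefore lies in the polar of $K_k$, which is $\hat N_{C_k}(0)\subset N_k$. So $q\in M_A$, a contradiction. ∎

The preceding proof uses (R) to rescale the trades of individual consumers. At a strong optimum we can rescale the sets themselves, by a continuation argument.

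**PROOF OF THEOREM 3.5** Suppose $M_A=\{0\}$. Let $\kappa$ be given by Lemma 4.2, and let $c=\kappa\sqrt m$. We consider only those $\lambda\in(0,\infty)^A$ with $\lambda_k=1$ for all firms, and we write $|z|_\lambda=\sum_{i\le m}\lambda_i\|z_i\|$.

*Step 1.* We show that, for every such $\lambda$,
$$|z|_\lambda\le c\,\|\sigma_\lambda(z)\|\quad\text{for all }z\in\textstyle\prod_kC_k\text{ close enough to }0.\tag{5}$$
Call $\lambda$ *rigid* if $|z|_\lambda=0$ for all sufficiently small $z\in\prod_kC_k$ with $\sigma_\lambda(z)=0$. By strong optimality, $(1,\dots,1)$ is rigid.

A rigid $\lambda$ satisfies (5). Indeed, for small $z$, the point $z'$ given by Lemma 4.2 with $w=0$ is also small. So $z_i'=0$ for all $i\le m$, and $|z|_\lambda\le\sqrt m\,\|\lambda(z'-z)\|\le c\|\sigma_\lambda(z)\|$.

Now let $\lambda$ be rigid, and let $|\mu_i/\lambda_i-1|\le1/(2c)$ for all $i\le m$. If $z$ is small and $\sigma_\mu(z)=0$, then $\|\sigma_\lambda(z)\|\le|z|_\lambda/(2c)$, and (5) gives $|z|_\lambda=0$. Thus $\mu$ is rigid. Since $c$ does not depend on $\lambda$, every $\lambda$ is reached from $(1,\dots,1)$ in finitely many such steps. This proves (5).

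*Step 2.* We show that each $C_i$, $i\le m$, contains points of every sufficiently small norm. Consumer $i$ is blocked, so by Lemma 4.4 there is a unit vector $q\in M_{A\setminus\{i\}}$. It does not belong to $N_i$, because $M_A=\{0\}$.

Suppose that $C_i$ misses spheres centered at $0$ with radii $s_r\downarrow0$. Then $C_i\cap B(0,s_r)$ is compact. A maximizer of $q\cdot x$ on this set is a local maximizer on $C_i$, so $q$ is a Fréchet normal there. Hence $q\in N_i$, a contradiction.

We can therefore choose $t_r\downarrow0$ and $a_i^r\in C_i$ with $\|a_i^r\|=t_r$ and $a_i^r/t_r\to b_i\in S$, for all $i\le m$.

*Step 3.* We construct $\lambda$ and $z^r\to0$ in $\prod_kC_k$ such that
$$\sigma_\lambda(z^r)=o(t_r),\qquad\liminf_r|z^r|_\lambda/t_r>0.\tag{6}$$
This will contradict (5). Where nothing else is specified, we take $\lambda_k=1$ and $z_k^r=0$.

If $0=\sum_{i\in G}\beta_ib_i$ with $G\ne\emptyset$ and all $\beta_i>0$, it suffices to take $(\lambda_i,z_i^r)=(\beta_i,a_i^r)$ for $i\in G$.

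Otherwise, there is $\varphi$ with $\varphi\cdot b_i>0$ for all $i\le m$. For each set $J$ of at most $\ell$ consumers, let
$$H_J=\operatorname{conv}\{b_i/(\varphi\cdot b_i):\ i\le m,\ i\notin J\}.$$
These sets lie in the hyperplane $\{x:\varphi\cdot x=1\}$, of dimension $\ell-1$. Any $\ell$ of them have a common point, because $m>\ell^2$. By Helly's theorem, they all contain some point $e$.

By Lemma 4.2, after passing to a subsequence, there are $x^r\in\prod_kC_k$ with $\sum_kx_k^r=-t_re$ and $x^r/t_r\to\xi$. By Carathéodory's theorem, $\sum_{i\le m}\xi_i=\sum_{i\in J}\alpha_i\xi_i$ for a set $J$ of at most $\ell$ consumers and numbers $\alpha_i>0$. Since $e\in H_J$, we have $e=\sum_{i\in G}\beta_ib_i$, where $G$ is nonempty and disjoint from $J$, and all $\beta_i>0$. Let
$$(\lambda_i,z_i^r)=(\alpha_i,x_i^r)\ \ (i\in J),\qquad(\lambda_i,z_i^r)=(\beta_i,a_i^r)\ \ (i\in G),\qquad z_k^r=x_k^r\ \ (k>m).$$
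Then $\sigma_\lambda(z^r)/t_r\to e+\sum_{k\in A}\xi_k=0$, while $|z^r|_\lambda\ge t_r\sum_{i\in G}\beta_i$. This is (6). ∎

It remains to prove the two propositions.

**PROOF OF PROPOSITION 3.2** Write $\mathbb R^\ell$ as an orthogonal sum $V_0\oplus V_1\oplus\dots\oplus V_m$, with $\dim V_0=d$ and $V_i\ne\{0\}$ for $i\ge1$. Let $\pi_i$ be the orthogonal projection on $V_i$. Take $Y_1=V_0$, $\omega=0$, the zero allocation, and the utility functions
$$u_i(x)=g(\|\pi_ix\|)-\|x-\pi_ix\|,\qquad g(s)=\min\{s^2,\ s/(2m)\}.$$
These functions are continuous and semialgebraic. They are locally nonsatiated because $g$ is strictly increasing on $[0,\infty)$. In particular, $\operatorname{cl}P_i^*=\{u_i\ge0\}$.

Let $u_i(x_i)\ge0$ for all $i$, let $\sum_ix_i\in V_0$, and put $s_i=\|\pi_ix_i\|$. Since $\pi_ix_i=-\sum_{k\ne i}\pi_ix_k$,
$$s_i\le\sum_{k\ne i}\|x_k-\pi_kx_k\|\le\frac1{2m}\sum_ks_k.$$
Summing over $i$ shows that every $s_i$ is zero, and hence so is every $x_i$. The zero allocation is therefore a strong Pareto optimum.

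Near $0$, the set $\operatorname{cl}P_i^*$ coincides with $\{(a,b)\in V_i\times V_i^\perp:\|b\|\le\|a\|^2\}$. The latter is the union of the graphs of the smooth maps $a\mapsto\|a\|^2\theta$, with $\theta\in V_i^\perp$ and $\|\theta\|\le1$. A Fréchet normal $q$ at $(a,b)$ is orthogonal to such a graph through that point, so $\|\pi_iq\|\le2\|a\|\,\|q\|$. It follows that $N_{P_i^*}(0)\subset V_i^\perp$. Since also $N_{Y_1}(0)=V_0^\perp$, only the zero price satisfies the inclusions of Definition 2.2. ∎

**PROOF OF PROPOSITION 3.4** We use the curve selection and monotonicity theorems, and the piecewise $C^1$ smoothness of definable functions of one variable [21]. Assume $c^*=0$ and let $v\in K_C(0)$. The point $(0,v)$ lies in the closure of the definable set $\{(t,w):t>0,\ tw\in\operatorname{cl}C\}$, so it is the limit of a definable curve in this set. By monotonicity, we can take $t$ as the parameter and write the curve as $(t,w(t))$.

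Let $\gamma(t)=tw(t)$ and $\gamma(0)=0$. On some interval $(0,\varepsilon]$, the arc $\gamma$ is $C^1$ and each coordinate of $\gamma'$ is monotone. Each coordinate of $\gamma'$ thus has a limit at $0$, possibly infinite. As $\gamma(t)/t\to v$, the mean value theorem shows that $\gamma'(t)\to v=\gamma'(0)$. ∎

**REMARK 4.1** The proof of Theorem 3.1 shows that the exception in (c) is needed only in a degenerate case. If the allocation is not a limiting price quasi-equilibrium, then the price constructed lies in every $L_k$. Both $p^*$ and $-p^*$ are then quasi-equilibrium prices, and the Clarke tangent cones of all the agents lie in one hyperplane. We do not know whether the exception can always be removed. We also do not claim that the bounds in Theorems 3.3 and 3.5 are optimal; Proposition 3.2 shows only that at least $\ell+1$ consumers are needed in each.
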